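# A Sharp Square-Root Limit for Accelerating ADMM by Feasible Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned ADMM of Bredies and Sun replaces exact subproblem solves by cheaper steps, such as symmetric Gauss–Seidel sweeps. We ask whether the cheaper method can also need fewer iterations than exact ADMM with the same step-size. It can, and the largest possible gain is a square root. For convex problems in Hilbert spaces with a saddle point and strongly monotone subproblems, if a feasible preconditioner always halves the residual within $K$ iterations, then exact ADMM does so within $16K^2$. For finite-dimensional quadratic problems with a unique saddle point and a proximal metric of rank $d\ge3$, the preconditioned and exact convergence factors satisfy $1-\rho\le(\cot(\pi/d)+o(1))\sqrt{1-\rho_0^2}$ as $\rho_0\to1$. This constant is optimal for each $d$, and one symmetric Gauss–Seidel sweep attains it in the limit. For every problem satisfying an error bound, we determine the best halving time up to an absolute factor, provided that an idle quadratic variable with a tuned weight may be appended. For $L^2$-TV denoising, the number of sweeps affects the halving time only by a bounded factor and a grid-independent additive term.

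**Keywords** Alternating direction method of multipliers · Feasible preconditioners · Error bounds · Numerical range · Symmetric Gauss–Seidel

**Mathematics Subject Classification** 65K10 · 90C25 · 65F08 · 15A60

## 1 Introduction

Each iteration of the *alternating direction method of multipliers* (ADMM) requires the solution of two subproblems. Bredies and Sun [1], building on [2], showed that a linear subproblem need not be solved accurately. Any fixed number of steps with a *feasible preconditioner*, for instance symmetric Gauss–Seidel, preserves convergence. Such steps amount to adding a positive semi-definite proximal term, and the exact solve corresponds to the zero term.

The proximal term is usually regarded as the price of a cheap iteration. This view motivates attempts to make it as small as possible, or even indefinite [3, 4]. The experiments in [1] are less clear-cut. For $L^1$-TV denoising the exact method always needs fewer iterations, but one entry for $L^2$-TV denoising has 42 preconditioned iterations against 43 exact ones [1, Tables 4 and 5]. We therefore ask: *for a fixed problem and step-size, by how much can a feasible preconditioner outperform the exact solve?*

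We answer this under the standing assumptions of [1], namely existence of a saddle point and strong monotonicity of the subproblems. Let $K$ and $K_0$ be the numbers of iterations in which the preconditioned and the exact method are guaranteed to halve their residuals. Let $\tau$ be the error-bound constant of the exact method. Theorem 3.2 shows that $K\ge\tau/2$ and $K_0\le16K^2$ for every feasible preconditioner. Theorem 3.4 shows that, if $\tau<\infty$, a halving time $K\le300(\tau+2)$ is achieved after appending a variable that does not interact with the problem and whose weight is tuned to $\tau$. For finite-dimensional quadratic problems with a unique saddle point, Theorem 4.3 gives the exact constant in the square-root law for the convergence factors as they tend to 1. In its extremal examples, one symmetric Gauss–Seidel sweep needs $O(\mu)$ iterations where the exact solve needs order $\mu^2$. Finally, we identify two classes without such a gain: affine objectives in finite dimensions with a unique saddle point, and a strongly convex first objective whose curvature dominates the preconditioner.

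Existing rate results, such as [5], give upper bounds for a prescribed proximal term. Metric selection [6] rescales the constraint and keeps the solves exact. The estimate $K_0=O(\tau^2)$ is known and is tight in the worst case [7], and the relation between error bounds and linear convergence of a single averaged operator is treated in [8]. Restarts yield complexity linear in the error-bound constant [9, 10]. Theorem 3.4 does not improve that order, but obtains it with a fixed feasible preconditioner. We know of no earlier result that bounds the gain over the exact solve on the same instance, uniformly over all feasible preconditioners, or that determines its constant.

Several ideas come from elsewhere. A square-root limit is known for lifted Markov chains [11], and an analogy between lifting and distributed ADMM is drawn in [12]. Our idle variable produces a lagging anchor as in [13, 14]. The flow in [14] anchors both primal and dual variables, whereas a preconditioner acts on the primal ones only. To compensate, we use the Lagrangian as a mixed potential in the sense of Brayton and Moser [15]; see [16] for related residual estimates in the smooth case. Our extremal matrix is that of Davies and Simon [17]. Their constant $\cot(\pi/4d)$ bounds a norm, while our problem leads to $\cot(\pi/d)$.

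Section 2 fixes the setting. Section 3 treats general convex problems and Section 4 quadratic ones. Section 5 discusses problems without speed-up, including total-variation denoising, and Section 6 concludes.

## 2 Preconditioned ADMM and its Halving Time

Let $X,Y,Z$ be real Hilbert spaces, let $A:X\to Z$ and $B:Y\to Z$ be bounded and linear, and let $F,G$ be proper, convex and lower semi-continuous. Consider

$$\min_{u\in X,\,p\in Y}F(u)+G(p)\quad\text{subject to}\quad Au+Bp=c. \tag{2.1}$$

The step-size $r>0$ is fixed. Replacing $(A,B,c,\lambda)$ by $(\sqrt rA,\sqrt rB,\sqrt rc,\lambda/\sqrt r)$, we take $r=1$. Throughout, we assume that $A^*A+\partial F$ and $B^*B+\partial G$ are strongly monotone, and that

$$\mathcal L(u,p,\lambda)=F(u)+G(p)+\langle\lambda,Au+Bp-c\rangle$$

has a nonempty set $\mathcal F$ of saddle points.

We call bounded self-adjoint operators $N,L$ a *feasible pair* if

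$$P=N-A^*A\ge0,\qquad Q=L-B^*B\ge0.$$

The additional compactness or injectivity conditions of [1] will not be needed. Starting each cycle with the $p$-update, the method of [1] reads

$$\begin{cases}
p^k=(L+\partial G)^{-1}\big[Qp^{k-1}-B^*(\lambda^{k-1}+Au^{k-1}-c)\big],\\
\lambda^k=\lambda^{k-1}+Au^{k-1}+Bp^k-c,\\
u^k=(N+\partial F)^{-1}\big[Pu^{k-1}-A^*(\lambda^k+Bp^k-c)\big].
\end{cases}\tag{2.2}$$

Exact ADMM is the case $P=Q=0$, and its objects carry the subscript $0$. If $F$ is quadratic with Hessian $S$, the $u$-update is one step for a linear system with operator $T=S+A^*A$ and preconditioner $M=T+P$.

Write $q=(u,p,\lambda)$, $z=\lambda+Au$ and $\delta q^k=q^k-q^{k-1}$, with the same notation for components. Then (2.2) gives

$$\delta z^k=Au^k+Bp^k-c,\qquad -B^*\lambda^k-Q\delta p^k\in\partial G(p^k),\qquad -A^*(\lambda^k+\delta z^k)-P\delta u^k\in\partial F(u^k).\tag{2.3}$$

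Define

$$\mathcal Aq=\big(\partial F(u)+A^*\lambda,\ \partial G(p)+B^*\lambda,\ c-Au-Bp\big),\qquad \mathcal C^*q=(z,P^{1/2}u,Q^{1/2}p),$$

and $\mathcal M=\mathcal C\mathcal C^*$. The zeros of $\mathcal A$ form $\mathcal F$, and (2.3) is the degenerate proximal point iteration (cf. [1, 18])

$$-\mathcal M\delta q^k\in\mathcal Aq^k.\tag{2.4}$$

We write $q^k=\mathcal Tq^{k-1}$. By (2.2), $\mathcal Tq$ is a Lipschitz function of $\mathcal C^*q$. The seminorm $\|q\|_{\mathcal M}=\|\mathcal C^*q\|$ dominates $\|q\|_0=\|z\|$. We call $\|\delta q^k\|_{\mathcal M}$ the *residual* and put $R_k=\|\delta q^k\|_{\mathcal M}^2$.

**Lemma 2.1.** *Let $S\ge0$ be such that $F-\frac12\|\cdot\|_S^2$ is convex, where $S=0$ is always allowed. For $q^*\in\mathcal F$, $V_k=\|q^k-q^*\|_{\mathcal M}^2$ and $k\ge1$,*

$$V_k+R_k+2\|u^k-u^*\|_S^2\le V_{k-1},\qquad R_{k+1}+2\|\delta u^{k+1}\|_S^2\le R_k.\tag{2.5}$$

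*In particular, $R_k$ decreases to zero and $\{q^k\}$ is bounded. If $Q=0$, then also*

$$\|\lambda^k-\lambda^*\|^2+\|B(p^k-p^*)\|^2\le\|z^{k-1}-z^*\|^2.\tag{2.6}$$

*Proof.* For $g\in\mathcal Aq$ and $g'\in\mathcal Aq'$ we have $\langle g-g',q-q'\rangle\ge\|u-u'\|_S^2$. Apply this and (2.4) to the pairs $(q^k,q^*)$ and $(q^{k+1},q^k)$. The identity $2\langle a-b,b\rangle=\|a\|^2-\|b\|^2-\|a-b\|^2$ then gives (2.5). The sequence $\mathcal C^*q^k$ is bounded, hence so is $q^{k+1}$.

For (2.6), note that $z^{k-1}-z^*=(\lambda^k-\lambda^*)-B(p^k-p^*)$. If $Q=0$, monotonicity of $\partial G$ gives $\langle\lambda^k-\lambda^*,B(p^k-p^*)\rangle\le0$. □

**Definition 2.2.** Let $\eta\in(0,\infty]$. The *halving time* $K_{\mathcal M}(\eta)$ is the least integer $K\ge1$ such that $R_{K+1}\le R_1/4$ for every $q^0$ with $R_1\le\eta^2$. The *error-bound constant* $\tau(\eta)$ is the least $\tau\ge0$ such that

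$$\operatorname{dist}_0(\mathcal T_0q,\mathcal F)\le\tau\|q-\mathcal T_0q\|_0\quad\text{whenever}\quad\|q-\mathcal T_0q\|_0\le\eta.$$

Both quantities are $\infty$ if no such number exists.

Both are non-decreasing in $\eta$. Their *global* values correspond to $\eta=\infty$ and their *local* values to the limit $\eta\downarrow0$. The statements in the abstract and introduction hold in either sense. In finite dimensions with polyhedral $\partial F$ and $\partial G$, the constant $\tau(\eta)$ is finite for small $\eta$, because polyhedral multifunctions are upper Lipschitz [19].

We will repeatedly use the following consequence of the monotonicity of $R_k$:

$$\sum_{k>m}R_k\le CR_1\quad\Longrightarrow\quad R_{m+j}\le R_1/4\ \text{ for all integers } j\ge\max\{1,4C\}.\tag{2.7}$$

## 3 Speed-up for General Convex Problems

### 3.1 The Square-Root Limit

The following observation transfers information between the two methods.

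**Lemma 3.1.** *If the preconditioned method starts at $q^0=\mathcal T_0q$, then $\sqrt{R_1}\le\|q-\mathcal T_0q\|_0$.*

*Proof.* We have $\mathcal M_0(q-q^0)\in\mathcal Aq^0$ and $\mathcal M(q^0-q^1)\in\mathcal Aq^1$. By monotonicity,

$$R_1\le\langle\mathcal M_0(q-q^0),q^0-q^1\rangle\le\|q-q^0\|_0\|q^0-q^1\|_0\le\|q-q^0\|_0\sqrt{R_1}.\qquad\square$$

**Theorem 3.2.** *For every feasible pair and every $\eta\in(0,\infty]$,*

$$K_{\mathcal M}(\eta)\ge\tfrac12\tau(\eta),\qquad K_0(\eta)\le\max\{1,\lceil4\tau(\eta)^2\rceil\}\le16K_{\mathcal M}(\eta)^2.$$

*Proof.* Suppose that $K=K_{\mathcal M}(\eta)$ is finite, and let $h=\|q-\mathcal T_0q\|_0\le\eta$. Start the preconditioned method at $q^0=\mathcal T_0q$. By Lemma 3.1, its first residual is at most $h$. The residuals do not increase and are halved every $K$ steps, so

$$\sum_{k\ge1}\|\delta q^k\|_{\mathcal M}\le2Kh.$$

Thus $\mathcal C^*q^k$ converges. Consequently, $q^k$ converges to a fixed point $q^*$ of $\mathcal T$, which lies in $\mathcal F$ by (2.4). We obtain $\|q^0-q^*\|_0\le\|q^0-q^*\|_{\mathcal M}\le2Kh$, and hence $\tau(\eta)\le2K$.

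For the exact method with $R_1\le\eta^2$, (2.5) gives

$$\sum_{k>1}R_k\le\operatorname{dist}_0(q^1,\mathcal F)^2\le\tau(\eta)^2R_1.$$

The bound on $K_0$ follows from (2.7). □

### 3.2 Attaining the Limit with an Idle Variable

The next lemma bounds all residuals in terms of the movement of $u$ alone.

**Lemma 3.3.** *If $Q=0$, then for every $m\ge1$,*

$$\sum_{k>m}R_k\le R_m+2\sqrt{R_m}\operatorname{dist}_0(q^{m-1},\mathcal F)+4\sum_{k>m}\|\delta u^k\|_N^2.\tag{3.1}$$

*Proof.* Fix $q^*\in\mathcal F$ and put $\ell_k=\mathcal L(q^k)-\mathcal L(q^*)$, which is finite for $k\ge1$. By (2.3), for all $u,p,\lambda$,

$$\mathcal L(u,p,\lambda^k)\ge\mathcal L(q^k)-\langle\delta z^k,A(u-u^k)\rangle-\langle P\delta u^k,u-u^k\rangle,\tag{3.2}$$

$$\mathcal L(u^k,p^k,\lambda)=\mathcal L(q^k)+\langle\delta z^k,\lambda-\lambda^k\rangle.\tag{3.3}$$

Evaluate $\mathcal L(u^{k+1},p^{k+1},\lambda^k)$ using (3.2) at index $k$ and (3.3) at index $k+1$. Since $\delta\lambda=\delta z-A\delta u$, this yields

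$$\begin{aligned}
\ell_{k+1}-\ell_k
&\ge\langle\delta z^{k+1},\delta\lambda^{k+1}\rangle-\langle\delta z^k,A\delta u^{k+1}\rangle-\langle P\delta u^k,\delta u^{k+1}\rangle\\
&=R_{k+1}-\langle\delta z^k+\delta z^{k+1},A\delta u^{k+1}\rangle-\langle P(\delta u^k+\delta u^{k+1}),\delta u^{k+1}\rangle\\
&\ge R_{k+1}-2\sqrt{R_k}\,\|\delta u^{k+1}\|_N\\
&\ge R_{k+1}-\tfrac12R_k-2\|\delta u^{k+1}\|_N^2.
\end{aligned}$$

Summation over $k=m,\dots,n-1$ gives

$$\sum_{k=m+1}^nR_k\le R_m+2\ell_n-2\ell_m+4\sum_{k=m+1}^n\|\delta u^k\|_N^2.$$

As $\mathcal L(u^*,p^*,\lambda^n)=\mathcal L(q^*)$, inequality (3.2) implies $\ell_n\le\sqrt{R_n}\|u^n-u^*\|_N$. This bound tends to zero by Lemma 2.1. As $\mathcal L(u^m,p^m,\lambda^*)\ge\mathcal L(q^*)$, equations (3.3) and (2.6) imply

$$\ell_m\ge\langle\delta z^m,\lambda^m-\lambda^*\rangle\ge-\sqrt{R_m}\,\|z^{m-1}-z^*\|.$$

Let $n\to\infty$ and take the infimum over $q^*$. □

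To estimate the distance in (3.1), we compare with one exact step from $q^{m-1}$. For $Q=0$, that step produces the same $p^m$ and $\lambda^m$, together with a point $u^m+w$ satisfying

$$-A^*(\lambda^m+\delta z^m+Aw)\in\partial F(u^m+w).\tag{3.4}$$

Its residual is $h=\|\delta z^m+Aw\|$. By Definition 2.2 and the triangle inequality,

$$\operatorname{dist}_0(q^{m-1},\mathcal F)\le(\tau(\eta')+1)h\qquad\text{if }h\le\eta'.\tag{3.5}$$

For $s>0$, consider the *extended problem*

$$\min_{(u,y)\in X\times Z,\ p\in Y}F(u)+\tfrac s2\|y\|^2+G(p)\quad\text{subject to}\quad Au+Bp=c,\tag{3.6}$$

with first block $(u,y)$. It satisfies the standing assumptions. Exact ADMM sets $y^k=0$ and is otherwise unchanged, so $K_0$ and $\tau$ are those of (2.1). We couple the idle variable $y$ to the problem through the preconditioner only:

$$\|(u,y)\|_P^2=\|Au-y\|^2,\qquad Q=0.\tag{3.7}$$

With $\xi=Au-y$, the last inclusion of (2.3) becomes

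$$-A^*(\lambda^k+\delta z^k+\delta\xi^k)\in\partial F(u^k),\qquad \delta\xi^k=sy^k.\tag{3.8}$$

Eliminating $y^k$ gives $\delta\xi^k=\frac s{1+s}(Au^k-\xi^{k-1})$. Hence the $u$-subproblem has the same form as in exact ADMM, with $A^*A$ multiplied by $1+\frac s{1+s}$.

**Theorem 3.4.** *Suppose that $\theta=\tau(\sqrt2\eta)+2$ is finite. For problem (3.6) and the preconditioner (3.7),*

$$K_{\mathcal M}(\eta)\le150\,(s\theta^2+s^{-1}).$$

*In particular, $s=1/\theta$ gives $K_{\mathcal M}(\eta)\le300\,\theta$.*

*Proof.* Let $R_1=\|\delta z^1\|^2+\|\delta\xi^1\|^2\le\eta^2$. Monotonicity of $\partial F$, applied to (3.4) and (3.8) at index 1, gives $\|Aw\|^2\le\langle\delta\xi^1,Aw\rangle$. The exact residual at $q^0$ is therefore at most $\|\delta z^1\|+\|\delta\xi^1\|\le\sqrt{2R_1}$. By (3.5),

$$\operatorname{dist}_0(q^0,\mathcal F)\le(\theta-1)\sqrt{2R_1}.\tag{3.9}$$

For $q^*\in\mathcal F$, we have $V_1=\|z^1-z^*\|^2+\|\xi^1-Au^*\|^2$, where

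$$z^1-z^*=z^0-z^*+\delta z^1,\qquad \xi^1-Au^*=-B(p^1-p^*)+\delta z^1-s^{-1}\delta\xi^1.$$

Together with (2.6), this gives $\sqrt{V_1}\le\sqrt2\|z^0-z^*\|+(\sqrt2+s^{-1})\sqrt{R_1}$. Thus, by (3.9),

$$\inf_{q^*\in\mathcal F}V_1\le(2\theta+s^{-1})^2R_1.$$

Apply (2.5) with $\|(u,y)\|_S^2=s\|y\|^2$. Using $\delta\xi^k=sy^k$ and $y^*=0$, we obtain

$$\sum_{k>1}\|\delta\xi^k\|^2\le\frac s2(2\theta+s^{-1})^2R_1,\qquad\sum_{k>1}\|\delta y^k\|^2\le\frac{R_1}{2s}.$$

Moreover,

$$\|(\delta u,\delta y)\|_N^2=\|\delta\xi+\delta y\|^2+\|\delta\xi\|^2\le3\|\delta\xi\|^2+2\|\delta y\|^2.$$

Lemma 3.3 with $m=1$ now shows that $\sum_{k>1}R_k\le CR_1$, where

$$\begin{aligned}
C&=1+2\sqrt2(\theta-1)+6s(2\theta+s^{-1})^2+4s^{-1}\\
&\le24s\theta^2+27\theta+10s^{-1}-1\\
&\le\tfrac{75}2(s\theta^2+s^{-1})-1.
\end{aligned}$$

The last step uses $2\theta\le s\theta^2+s^{-1}$. The assertion follows from (2.7). □

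**Corollary 3.5.** *Take all quantities either globally or locally, and suppose that $\tau<\infty$. The least halving time over all $s>0$ and all feasible pairs for (3.6) lies between $\tau/2$ and $300(\tau+2)$.*

*Proof.* Apply Theorem 3.2 to (3.6), and Theorem 3.4 with $s=1/(\tau+2)$. Then take $\eta=\infty$ or let $\eta\downarrow0$. □

## 4 Quadratic Problems and the Symmetric Gauss–Seidel Preconditioner

In this section, all spaces are finite-dimensional, $F$ and $G$ are convex quadratic functions, and the saddle point is unique. After translating it to the origin, $\mathcal A$ is an invertible matrix. It is *accretive*, meaning that its symmetric part is positive semi-definite. Let $\rho$ and $\rho_0$ be the spectral radii of $\mathcal T$ and $\mathcal T_0$.

We regard $\mathcal C^*$ as a map onto $Z\times\operatorname{ran}P\times\operatorname{ran}Q$. This space has dimension

$$d=\operatorname{rank}\mathcal M=\dim Z+\operatorname{rank}P+\operatorname{rank}Q.$$

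On it, define the accretive matrix $\mathcal H=\mathcal C^*\mathcal A^{-1}\mathcal C$. By (2.4),

$$\mathcal C^*q^k=-\mathcal H\,\mathcal C^*\delta q^k,\qquad\text{so}\qquad\mathcal C^*q^k=(I+\mathcal H)^{-1}\mathcal H\,\mathcal C^*q^{k-1}.\tag{4.1}$$

Since $\mathcal T$ factors through $\mathcal C^*$, it has the same nonzero eigenvalues as $(I+\mathcal H)^{-1}\mathcal H$. The identity $|1+\sigma|^2-|\sigma|^2=1+2\operatorname{Re}\sigma$ gives

$$\frac{\rho^2}{1-\rho^2}=\max_{\sigma\in\operatorname{spec}\mathcal H}\frac{|\sigma|^2}{1+2\operatorname{Re}\sigma}.\tag{4.2}$$

The same formula holds for $\rho_0$ and $\mathcal H_0$. The essential point is that *$\mathcal H_0$ is the compression of $\mathcal H$ to $Z$*. Its eigenvalues therefore lie in the numerical range

$$W(\mathcal H)=\{\langle\mathcal Hh,h\rangle:h\in\mathbb C^d,\ \|h\|=1\}.$$

### 4.1 Two Matrix Lemmas

The first lemma locates the purely imaginary part of the numerical range. The comparison of arguments in its proof is in the spirit of Horn and Steinberg [20].

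**Lemma 4.1.** *Let $\mathcal Y$ be a real accretive $d\times d$ matrix, $d\ge3$, whose eigenvalues satisfy $|\sigma|^2\le\operatorname{Re}\sigma$. If $b\in\mathbb R$ and $ib\in W(\mathcal Y)$, then $|b|\le\cot(\pi/d)$.*

*Proof.* Since $\mathcal Y$ is real, we may assume $b>0$. Fix $0<\beta<b$ and $\epsilon>0$, and write

$$\beta I+i(\mathcal Y+\epsilon I)=H_1+iH_2$$

with Hermitian $H_1,H_2$. Then $H_2=\frac12(\mathcal Y+\mathcal Y^*)+\epsilon I$ is positive definite. Let $\kappa_1,\dots,\kappa_d$ be the eigenvalues of $H_2^{-1/2}H_1H_2^{-1/2}$. We take $\operatorname{arccot}$ with values in $(0,\pi)$.

For $\nu\in[0,1]$, the eigenvalues of $\nu H_1+iH_2$ lie in the open upper half-plane. The sum of their arguments and the sum $\sum_j\operatorname{arccot}(\nu\kappa_j)$ are both continuous arguments of $\det(\nu H_1+iH_2)$. They agree at $\nu=0$, hence also at $\nu=1$.

A unit vector $h$ with $\langle\mathcal Yh,h\rangle=ib$ satisfies $\langle H_1h,h\rangle=\beta-b$ and $\langle H_2h,h\rangle=\epsilon$. Therefore $\min_j\kappa_j\le(\beta-b)/\epsilon$. For the eigenvalues $\sigma_j$ of $\mathcal Y$, it follows that

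$$\sum_j\arg\big(\beta+i(\sigma_j+\epsilon)\big)\ge\operatorname{arccot}\frac{\beta-b}\epsilon.$$

Each $\sigma_j$ is zero or has positive real part. We can thus let $\epsilon\downarrow0$ and obtain

$$\sum_j\arg(\beta+i\sigma_j)\ge\pi.\tag{4.3}$$

A real eigenvalue lies in $[0,1]$ and contributes at most $\operatorname{arccot}\beta$ to this sum. For a conjugate pair with real part $x\in(0,1]$,

$$(\beta+i\sigma)(\beta+i\bar\sigma)=\beta^2-|\sigma|^2+2ix\beta.$$

The contribution of the pair therefore lies in $(0,\pi)$, and its cotangent is

$$\frac{\beta^2-|\sigma|^2}{2x\beta}\ge\frac{\beta^2-x}{2x\beta}\ge\frac{\beta^2-1}{2\beta}=\cot(2\operatorname{arccot}\beta).$$

So the pair contributes at most $2\operatorname{arccot}\beta$. Now (4.3) gives $d\operatorname{arccot}\beta\ge\pi$, that is, $\beta\le\cot(\pi/d)$. Let $\beta\uparrow b$. □

If $T=D-E-E^*$ with $D$ diagonal and $E$ strictly lower triangular, the symmetric Gauss–Seidel preconditioner is

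$$M_{SGS}=(D-E)D^{-1}(D-E^*)=T+ED^{-1}E^*.$$

Its proximal term is singular. Up to the choice of coordinates, this is the only restriction.

**Lemma 4.2.** *Let $T$ be positive definite, and let $P$ be positive semi-definite and singular. There is an invertible matrix $U$ such that $U^*(T+P)U$ is the symmetric Gauss–Seidel preconditioner of $U^*TU$.*

*Proof.* By simultaneous congruence, assume that $T=I$ and that $P$ is diagonal with first entry zero. Put $\Lambda=P(I+P)^{-1}$. Let $\Xi$ have the subdiagonal entries $\Xi_{j,j-1}=\sqrt{\Lambda_{jj}}$ and no other nonzero entries, so that $\Xi\Xi^*=\Lambda$.

The matrix $E=I-(I+\Xi)^{-1}$ is strictly lower triangular and satisfies $E=(I-E)\Xi$. For $U=(I+P)^{-1/2}(I-E)^*$, we get

$$U^*PU=(I-E)\Lambda(I-E)^*=EE^*,\qquad U^*U=(I-E)(I-\Lambda)(I-E)^*=I-E-E^*.\qquad\square$$

### 4.2 The Sharp Constant

**Theorem 4.3.** *Let $d\ge3$.*

*(i) For every $\epsilon>0$, there is $\epsilon'>0$, depending only on $d$ and $\epsilon$, such that every problem of this section with $\rho_0>1-\epsilon'$ and every feasible pair with $\operatorname{rank}\mathcal M=d$ satisfy*

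$$1-\rho\le\Big(\cot\frac\pi d+\epsilon\Big)\sqrt{1-\rho_0^2}.$$

*(ii) There is a family of such problems with $\operatorname{rank}\mathcal M=d$, $Q=0$ and $\rho_0\to1$, in which the $u$-update is one symmetric Gauss–Seidel sweep and*

$$\frac{1-\rho}{\sqrt{1-\rho_0^2}}\longrightarrow\cot\frac\pi d.$$

*Proof of (i).* Put $t=\rho/(1-\rho)$. By (4.2), the eigenvalues of $\mathcal H$ satisfy

$$|\sigma|^2\le\frac{t^2}{1+2t}(1+2\operatorname{Re}\sigma),\qquad\text{and hence}\qquad|\sigma|\le t.\tag{4.4}$$

Davies and Simon [17, Theorem 6.3] prove that an invertible accretive $d\times d$ matrix $\mathcal B$ satisfies $\|\mathcal B^{-1}\|\le\cot(\pi/4d)/\operatorname{dist}(0,\operatorname{spec}\mathcal B)$. Apply this to $(\mathcal H+\nu I)^{-1}$ and let $\nu\downarrow0$. With (4.2), we obtain

$$\frac{\rho_0}{\sqrt{1-\rho_0^2}}\le\|\mathcal H_0\|\le\|\mathcal H\|\le t\cot\frac\pi{4d}.\tag{4.5}$$

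Suppose that (i) fails for some $\epsilon$, along a sequence of problems with $\rho_0\to1$. By (4.5), $t\to\infty$ and $\mathcal H/t$ is bounded. Passing to a subsequence, $\mathcal H/t$ converges to a real accretive matrix $\mathcal Y$. By (4.4) and continuity of eigenvalues, $\mathcal Y$ satisfies the hypothesis of Lemma 4.1.

Let $\sigma_0\in W(\mathcal H)$ be an eigenvalue of $\mathcal H_0$ attaining the maximum in (4.2) for $\rho_0$. Along a further subsequence, $\sigma_0/t\to\omega\in W(\mathcal Y)$. Moreover,

$$\frac{(1-\rho)^2}{1-\rho_0^2}=\frac{\rho^2}{\rho_0^2}\cdot\frac{|\sigma_0/t|^2}{1+2\operatorname{Re}\sigma_0}.$$

If $\operatorname{Re}\omega>0$, the right-hand side tends to zero. Otherwise $\omega$ is purely imaginary, and the upper limit is at most $|\omega|^2\le\cot^2(\pi/d)$ by Lemma 4.1. Either case is a contradiction.

*Proof of (ii).* Let $V$ be the $d\times d$ matrix with entries 1 on the diagonal, 2 above it and 0 below it. Then

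$$V=\mathbf 1\mathbf 1^*+\Sigma,\qquad\Sigma_{jk}=\operatorname{sign}(k-j).$$

For the upper shift $\mathsf S$, we have $V=(I+\mathsf S)(I-\mathsf S)^{-1}$. With $\Theta=\operatorname{diag}((-1)^j)$, it follows that

$$V^{-1}=\Theta V\Theta=gg^*+\Sigma',\qquad g=\Theta\mathbf 1,\quad\Sigma'=\Theta\Sigma\Theta.$$

Let $\mathcal E_+$ and $\mathcal E_-$ be the spaces of vectors that are even and odd, respectively, under $j\mapsto d+1-j$. Denote the orthogonal projections onto them by $\Pi_\pm$. Both $\Sigma$ and $\Sigma'$ are skew and map $\mathcal E_\pm$ into $\mathcal E_\mp$. One of the vectors $g_\pm=\Pi_\pm g$ is zero.

The vector $e$ with entries $e_j=\sqrt{2/d}\,\cos\frac{(2j-1)\pi}d$ is an even unit vector orthogonal to $\mathbf 1$. Its partial sums are

$$\sum_{k\le j}e_k=\sqrt{2/d}\;\frac{\sin(2\pi j/d)}{2\sin(\pi/d)}.$$

Since $(\Sigma e)_j=-\sum_{k\le j}e_k-\sum_{k\le j-1}e_k$, we find

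$$(\Sigma e)_j=-\cot\frac\pi d\,\sqrt{2/d}\,\sin\frac{(2j-1)\pi}d,\qquad\|\Sigma e\|=\cot\frac\pi d.\tag{4.6}$$

For $\mu>0$, put $A_1=-\mu^{-1}\Sigma'|_{\mathcal E_+}$ and choose

$$X=\mathcal E_+,\qquad Y=\mathbb R^2,\qquad Z=\mathcal E_-\times\mathbb R,\qquad c=0,$$

$$F(u)=\frac{\langle g_+,u\rangle^2}{2\mu},\qquad G(p)=\frac\mu2p_1^2,\qquad Au=(A_1u,\langle e,u\rangle),\qquad Bp=(p_1g_-,p_2).$$

If $Au=0$ and $F(u)=0$, then $V^{-1}u=0$ and so $u=0$. If $Bp=0$ and $G(p)=0$, then $p=0$. Hence both subproblems are strongly monotone. Take

$$P=I-ee^*\ \text{ on }X,\qquad Q=0.$$

Identify $(h_1,h_2,h_3)\in Z\times\operatorname{ran}P$ isometrically with $h=h_1+h_2e+h_3\in\mathbb R^d$. In particular, $\operatorname{rank}\mathcal M=d$.

We compute $\mathcal H$ by solving $\mathcal Aq=\mathcal Ch$, writing $\lambda=(\lambda_1,\lambda_2)$. The $p$-equations give $\lambda_2=0$ and $p_1=-\langle g_-,\lambda_1\rangle/\mu$. The last constraint equation determines $p_2$. The remaining equations are

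$$\mu^{-1}(g_+g_+^*u+\Sigma'\lambda_1)=A_1^*h_1+h_2e+h_3,\qquad\mu^{-1}(\Sigma'u+g_-g_-^*\lambda_1)=h_1.$$

With $J=I+A_1\Pi_+$, they combine to

$$\mu^{-1}V^{-1}(u+\lambda_1)=J^*h.$$

The case $h=0$ shows that $\mathcal A$ is invertible, so the saddle point is unique. Since $\mathcal C^*q=J(u+\lambda_1)$ under our identification,

$$\mathcal H=\mu JVJ^*,\qquad J=I+O(\mu^{-1}).\tag{4.7}$$

As $\mu\to\infty$, all eigenvalues of $\mathcal H/\mu$ tend to 1. By (4.2),

$$1-\rho=(1+o(1))\,\mu^{-1}.\tag{4.8}$$

The matrix $\mathcal H_0$ is the compression of (4.7) to $\mathcal E_-\oplus\mathbb Re$. Let $\Pi$ be the orthogonal projection onto this space. Since $\Pi\mathbf 1=0$, the symmetric part of $\mathcal H_0$ is

$$\mu(\Pi J\mathbf 1)(\Pi J\mathbf 1)^*=\mu(A_1\mathbf 1)(A_1\mathbf 1)^*=O(\mu^{-1}).$$

Thus every eigenvalue of $\mathcal H_0$ has real part $O(\mu^{-1})$. Furthermore,

$$\mathcal H_0/\mu\longrightarrow\Pi\Sigma\Pi=(\Sigma e)e^*-e(\Sigma e)^*,$$

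whose nonzero eigenvalues are $\pm i\cot(\pi/d)$ by (4.6). Formula (4.2) yields

$$\frac{\rho_0}{\sqrt{1-\rho_0^2}}=\mu\Big(\cot\frac\pi d+o(1)\Big).\tag{4.9}$$

Equations (4.8) and (4.9) give the asserted limit.

Finally, $P$ is singular. By Lemma 4.2, there is a basis of $X$ in which $T+P=M_{SGS}$. This change of basis alters neither $\rho$ nor $\rho_0$. □

**Remark 4.4.** These examples also show that the exponent 2 in Theorem 3.2 is attained by one Gauss–Seidel sweep, already for $d=3$, where $\dim X=2$. By (4.1), the vectors $\mathcal C^*\delta q^k$ evolve under $(I+\mathcal H^{-1})^{-1}$, and

$$(I+\mathcal H^{-1})^{-\lceil\nu\mu\rceil}\to\exp(-\nu V^{-1})\qquad(\mu\to\infty).$$

The limit has norm below $1/2$ for a sufficiently large fixed $\nu$, so $K_{\mathcal M}=O(\mu)$. On the other hand, $\rho_0^{K_0}\le1/2$ and (4.9) force $K_0\ge c_d\,\mu^2$ for large $\mu$, with $c_d>0$.

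**Remark 4.5.** For odd $d$, retuning the step-size does not help the exact method. In this case $g_-=0$, $A\mathbf 1=0$ and $\langle g_+,\mathbf 1\rangle\ne0$. The exact updates therefore give $F(u^k)=0$ and $p_1^k=0$. The remaining iteration, written in the variables $(Au,p_2,\lambda/r)$, does not contain $r$. Hence $\rho_0$ is the same for all $r>0$.

## 5 Problems without Speed-up and Total-Variation Denoising

The examples above combine undamped directions with a direction of positive curvature, and the preconditioner couples them. We now show that there is no comparable gain when curvature is absent, or when it dominates the first block.

**Proposition 5.1.** *In the setting of Section 4, let $F$ and $G$ be affine. Then every feasible pair satisfies $\rho\ge\rho_0$ and $K_{\mathcal M}\ge\tau^2$.*

*Proof.* The matrices $\mathcal A$, $\mathcal H$ and $\mathcal H_0$ are skew. By (4.1), $\tau=\|\mathcal H_0\|\le\|\mathcal H\|$ for every $\eta$. By (4.2),

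$$\rho^2=\frac{\|\mathcal H\|^2}{1+\|\mathcal H\|^2}\ge\frac{\tau^2}{1+\tau^2}=\rho_0^2.$$

Since $\rho^{K_{\mathcal M}}\le1/2$, we obtain $K_{\mathcal M}\ge\log4/\log(1+\tau^{-2})\ge\tau^2$ whenever $\tau>0$. □

Thus the idle variable in Theorem 3.4 cannot be dispensed with. On every problem of this class, appending it lowers the best halving time from order $1+\tau^2$ to order $1+\tau$.

**Theorem 5.2.** *In the Hilbert space setting of Section 2, let $Q=0$. Suppose that $F-\frac12\|\cdot\|_S^2$ is convex and that $N\le aS$ for some $a>0$. Then*

$$\tfrac12\tau(\eta)\le K_{\mathcal M}(\eta)\le12\,\tau(\sqrt2\eta)+(a+5)^2.$$

*The same bounds hold for $K_0(\eta)$.*

*Proof.* The lower bound is Theorem 3.2. For the upper bound, let $R_1\le\eta^2$ and put $\tau=\tau(\sqrt2\eta)$, which we may assume finite. By (2.5),

$$\sum_{k>1}\|\delta u^k\|_N^2\le\frac a2R_1.$$

Hence there is an index $m$ with $2\le m\le\lceil a^2\rceil+1$ and $\|\delta u^m\|_P^2\le R_1/(2a)$.

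Comparing (3.4) with (2.3) gives $\|Aw\|^2+\|w\|_S^2\le\langle P\delta u^m,w\rangle$. Since $P\le aS$,

$$\|Aw\|^2\le\|\delta u^m\|_P\|w\|_P-\frac1a\|w\|_P^2\le\frac a4\|\delta u^m\|_P^2\le\frac{R_1}8.$$

The exact residual at $q^{m-1}$ is thus at most $(1+8^{-1/2})\sqrt{R_1}\le\sqrt{2R_1}$. From (3.1) and (3.5), we obtain

$$\sum_{k>m}R_k\le\big(1+2\sqrt2(\tau+1)+2a\big)R_1\le(3\tau+2a+4)R_1.$$

By (2.7),

$$K_{\mathcal M}(\eta)\le\lceil a^2\rceil+\lceil12\tau+8a+16\rceil\le12\tau+(a+5)^2.$$

The exact method satisfies the same hypothesis, because $A^*A\le N$. □

We apply this to the denoising problem

$$\min_u\ \tfrac12\|u-f\|^2+\alpha\|\nabla u\|_1$$

on a rectangular grid of at least $2\times2$ pixels, with isotropic or anisotropic total variation. As in [1, Table 2], we use the splitting $p=\nabla u$ and step-size $r$. Let $K^{(n)}$ be the halving time with $n$ symmetric red-black Gauss–Seidel sweeps, where $n=\infty$ denotes the exact solve.

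**Corollary 5.3.** *For all grids, all data and all $n,n'\in\{1,2,\dots,\infty\}$,*

$$K^{(n)}(\eta)\le24\,K^{(n')}(\sqrt2\eta)+(16r+5)^2.$$

*In the anisotropic case, these halving times are finite for small $\eta$.*

*Proof.* Here $S=I$ and $T=I+r\nabla^*\nabla\le(1+8r)I$. In the splitting $T=D-E-E^*$, we have $\|E\|\le4r$ and $D\ge(1+2r)I$. The one-sweep preconditioner therefore satisfies

$$T\le M_1=T+ED^{-1}E^*\le(1+16r)I.$$

The operator $\Gamma=I-T^{1/2}M_1^{-1}T^{1/2}$ satisfies $0\le\Gamma<I$, and $n$ sweeps correspond to

$$M_n^{-1}=T^{-1/2}(I-\Gamma^n)T^{-1/2}.$$

Hence $T\le M_n\le M_1$ and $N=M_n-I\le16r\,S$. Apply the upper bound of Theorem 5.2 for $n$ and the lower bound for $n'$. In the anisotropic case, $\partial F$ and $\partial G$ are polyhedral, so $\tau$ is finite for small $\eta$. □

This agrees qualitatively with the similar iteration counts in [1, Table 4], although those were obtained with a different stopping criterion.

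## 6 Conclusions

The exact solve need not be the fastest feasible preconditioner. A symmetric Gauss–Seidel sweep can reduce the halving time to the order of its square root, and no feasible preconditioner can do more. For quadratic problems with a unique saddle point and metric rank $d\ge3$, the sharp asymptotic constant for the convergence factors is $\cot(\pi/d)$. Once a tuned idle variable is allowed, the best halving time of any problem with a finite error-bound constant $\tau$ has order $1+\tau$.

Our extremal problems are constructed for the purpose, and we do not claim that such gains are typical. It remains open how to recognize, from the data of a given problem, whether a large gain is available without extending it.
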